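\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\var}{\operatorname{Var}}

\begin{document}
\begin{center}
{\Large\bf A sharp group size threshold for grouped empirical likelihood with discrete data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}\noindent{\bf Abstract}

Grouped empirical likelihood (GEL) saves computation by using one weight for each of $n$ groups of $m$ observations, where $N=mn$. This paper asks how large the groups must be before discreteness of the data stops affecting coverage. We consider $r$ estimating functions at a fully specified parameter, with bounded moments of all orders and no Cram\'er condition. We assume $m\ge2$, and $m\ge(\log N)^{2/3}$ if $r\ge3$. For lattice data we find the leading oscillating term in the distribution of the GEL ratio explicitly. Over laws with kurtosis at most $\kappa$ in every direction, where $\kappa\ge3$, the worst error of the Edgeworth expansion at a point $x>0$ has the exact order $N^{-(r+1)/4}\exp\{-\pi^2xm/(\kappa+3)\}$, apart from the usual power of $1/n$. For $r\le6$, the region with critical value $x$ and an estimated Bartlett correction therefore has uniform coverage error $O(n^{-2})$ if and only if
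\[
m\ \ge\ \frac{\kappa+3}{\pi^2x}\Bigl(\frac{7-r}{4}\log N-2\log\log N\Bigr)-O(1).
\]
At this threshold the error is $O(N^{-2}\log^2N)$, against order $N^{-1/2}$ for ordinary empirical likelihood applied to a proportion.

\vspace{5mm}\noindent{\bf KEY WORDS:} Bartlett correction; coverage error; Edgeworth expansion; kurtosis; lattice distribution.

\section{Introduction}

Empirical likelihood (EL), due to Owen \cite{owen} and developed for estimating equations by Qin and Lawless \cite{ql}, gives likelihood ratio regions without a parametric model. DiCiccio et al.\ \cite{dhr} showed that a Bartlett correction lowers its coverage error to $O(N^{-2})$. Their theorem uses Cram\'er's condition, which fails for proportions, counts and quantile indicators. For a proportion the conclusion fails too, since the EL ratio has atoms of order $N^{-1/2}$.

The effect of a lattice on a sample mean was described by Esseen \cite{esseen}, and its effect on binomial intervals by Brown et al.\ \cite{bcd}. Remedies include randomization \cite{stevens,thulin}, kernel smoothing of EL for quantiles \cite{ch}, and the split sample method of Decrouez and Hall \cite{dh}. Weaker forms of Cram\'er's condition admit many discrete laws but exclude lattices \cite{ap}. A statistic can also smooth itself. G\"otze and van Zwet \cite{gz} found a damped oscillating term for a self-normalized sum in a simple lattice example, and Zhang and Xia \cite{zx} used self-smoothing for network moments. The example in \cite{gz} is the closest precedent we know for our Theorem \ref{t1}.

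Wang and Xiong \cite{wx} recently proposed grouped empirical likelihood (GEL) for massive data. The sample is cut into $n$ groups of size $m$, and the members of a group share one weight. They proved that the first order properties of EL survive. Related constructions are blockwise EL \cite{kitamura} and divide-and-conquer EL \cite{mwz}. He and Lam \cite{hl} obtained coverage expansions for batched $t$ statistics, with a fixed number of batches and under Cram\'er-type assumptions.

The GEL ratio of binary data depends on all $n$ group totals, while the EL ratio depends only on their sum. Grouping should thus make the ratio less discrete. On the other hand, the smooth part of the corrected coverage error is $O(n^{-2})$, which favours small groups. This raises the question studied here: what is the smallest group size at which discreteness is no longer visible at order $n^{-2}$?

We answer it to within an additive constant. We treat a fully specified parameter and $r$ estimating functions with bounded moments of all orders. We take $m\ge2$, and $m\ge(\log N)^{2/3}$ if $r\ge3$. For lattice data we compute the leading oscillating term and its exponential decay in $m$. We then maximize the error over all laws with directional kurtosis at most $\kappa$, where $\kappa\ge3$. This class includes laws that are arbitrarily close to a lattice without lying on one. The worst order at the point $x$ is $N^{-(r+1)/4}\exp\{-\pi^2xm/(\kappa+3)\}$, up to the usual Edgeworth remainder, and one Bernoulli coordinate attains it. The threshold in the abstract follows for $r\le6$.

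The proofs remove the maximization over the Lagrange multiplier by an Abel transform in Morse coordinates, which leaves a product over independent groups. High frequencies are controlled by differencing inside a group. This adapts Weyl's method \cite{weyl} and the symmetrization used for quadratic forms by Bentkus and G\"otze \cite{bg}. The remaining frequencies are evaluated by stationary phase, as in the classical count of lattice points in an ellipsoid.

Section \ref{s2} reviews GEL. Section \ref{s3} gives the lattice term, and Section \ref{s4} gives the worst case and the threshold. Section \ref{s5} works out examples, and Section \ref{s6} concludes. The Appendix contains the proofs.

\section{Grouped empirical likelihood}\label{s2}

Let $X_1,\dots,X_N$ be i.i.d., and let $g$ be an $\R^r$-valued function with $\E g(X_1,\theta_0)=0$ and positive definite covariance matrix $\Sigma$ at $\theta_0$. Suppose that $N=mn$, and divide the indices into groups $\mathcal G_1,\dots,\mathcal G_n$ of size $m$, independently of the data. The GEL ratio of \cite{wx} is
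\[
R_G(\theta)=\sup\Bigl\{\prod_{i=1}^n(Nq_i)^m:\ q_i\ge0,\ \sum_{i=1}^nq_i=\frac1m,\ \sum_{i=1}^nq_i\sum_{j\in\mathcal G_i}g(X_j,\theta)=0\Bigr\}.
\]
Put $\xi_j=\Sigma^{-1/2}g(X_j,\theta_0)$, $\xi=\xi_1$ and $Z_i=m^{-1/2}\sum_{j\in\mathcal G_i}\xi_j$. By Lagrange duality, the test statistic is
\[
\ell=-\frac2m\log R_G(\theta_0)=2\sup_{\lambda\in\R^r}\sum_{i=1}^n\log(1+\lambda'Z_i),
\]
where the logarithm of a nonpositive number is $-\infty$.

Let $F_r$ and $f_r$ be the $\chi^2_r$ distribution function and density. Suppose for the moment that $m=1$ and that $\xi$ has a density and all moments. The classical theory \cite{bgh,cg,dhr} then gives, for each integer $s\ge2$ and locally uniformly in $x>0$,
\begin{equation}\label{classical}
\Pr(\ell\le x)=\Psi_s(x)+O(n^{-s}),\qquad \Psi_s(x)=\sum_{j=0}^{s-1}n^{-j}P_j(x).
\end{equation}
Each $P_j$ is a polynomial in the moments of $Z_1$, with coefficients smooth in $x$. In particular $P_0=F_r$ and $P_1(x)=-bxf_r(x)$, where
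\[
b=\frac1r\Bigl[\frac12\E\|\xi\|^4-\frac13\sum_{i,j,l}\bigl\{\E(\xi^{(i)}\xi^{(j)}\xi^{(l)})\bigr\}^2\Bigr]
\]
and superscripts denote coordinates. For any $m$ and any law with all moments, we define $\Psi_s$ by inserting the moments of $Z_1$ in the same polynomials. The Bartlett factor becomes
\begin{equation}\label{bm}
b_m=\frac{r+2}2+\frac1m\Bigl(b-\frac{r+2}2\Bigr).
\end{equation}

\section{The lattice term}\label{s3}

Let $\gamma(v)=\E e^{\ii v'\xi}$ and $\mathcal L=\{k\in\R^r:|\gamma(2\pi k)|=1\}$. This is a discrete group. If $\xi$ has a lattice law, $\mathcal L$ is the dual of its minimal lattice. We use the following conditions.

\begin{enumerate}[label={},leftmargin=*]
\item {\bf Condition 1.} $\E\|\xi\|^q\le M_q$ for all integers $q\ge3$, where the $M_q$ are given finite constants.
\item {\bf Condition 2.} $m\ge2$. If $r\ge3$, then also $m\ge(\log N)^{2/3}$.
\item {\bf Condition 3.} For every $\eta>0$, $\sup\{|\gamma(2\pi v)|:\operatorname{dist}(v,\mathcal L)\ge\eta\}<1$.
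\end{enumerate}

Condition 3 holds for every lattice law, by periodicity. It also holds for a lattice vector joined with an independent vector having a density. It is needed only in this section.

Fix a support point $\xi_0$ of $\xi$. For $k\ne0$, put
\begin{equation}\label{defs}
\begin{gathered}
\omega_k=\frac{k}{\|k\|},\qquad \beta_k=\E\{\xi(\omega_k'\xi)^2\},\qquad \Delta_k=\var\{(\omega_k'\xi)^2\}-\|\beta_k\|^2,\\
t_k=2\pi\sqrt N\|k\|,\qquad \tau_k=\pi^2\|k\|^2\Bigl(m-1+\frac{\Delta_k}2\Bigr),\qquad \vartheta_k=\frac\pi3\|k\|\,\E(\omega_k'\xi)^3.
\end{gathered}
\end{equation}
Here $\Delta_k\ge0$, because it is the residual variance of $(\omega_k'\xi)^2$ after regression on $1$ and $\xi$. Define
\[
\Omega(x)=\sqrt{\frac2\pi}\,x^{\frac{r-1}4}e^{-\frac x2}\sum_{k\in\mathcal L\setminus\{0\}}\frac{e^{-\tau_kx}}{t_k^{(r+1)/2}}
\cos\Bigl(t_k\sqrt x+\vartheta_kx-2\pi Nk'\xi_0-\frac{\pi(r+1)}4\Bigr).
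\]
Let $\rho$ be the least length of a nonzero element of $\mathcal L$. If there is none, then $\Omega=0$ and $\rho$ may be any positive number. Throughout, $I\subset(0,\infty)$ is a nondegenerate compact interval.

\begin{theorem}\label{t1}
Assume Conditions 1--3, and fix $s\ge2$ and $\varepsilon>0$. As $n\to\infty$, uniformly in $m$ and $x\in I$,
\[
\Pr(\ell\le x)=\Psi_s(x)+\Omega(x)+O\bigl(n^{-s}+N^{-(r+2)/4+\varepsilon}e^{-\pi^2\rho^2xm}\bigr).
\]
\end{theorem}

The leading summands of $\Omega$ have amplitude of order $N^{-(r+1)/4}e^{-\pi^2\rho^2xm}$. The second remainder carries the same exponential factor, so the formula stays informative when $m$ is a multiple of $\log N$. The term $m-1$ in $\tau_k$ comes from products of different observations in the same group.

\section{The worst case and the threshold}\label{s4}

The number $\rho$ is unstable, since an arbitrarily small change of the law can destroy the lattice. We now replace it by a moment.

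\begin{enumerate}[label={},leftmargin=*]
\item {\bf Condition 4.} $\E(\omega'\xi)^4\le\kappa$ for every unit vector $\omega$, where $\kappa\ge3$ is given.
\end{enumerate}

Let $\mathcal P$ be the class of laws of $\xi$ satisfying Conditions 1 and 4. Define $p_\kappa<1/2$ by $p_\kappa(1-p_\kappa)=1/(\kappa+3)$. Let $Q_p$ be the law with independent coordinates, the first standardized Bernoulli$(p)$ and the others standard normal. The Bernoulli kurtosis is $1/\{p(1-p)\}-3$, so $Q_p$ satisfies Condition 4 for $p\in[p_\kappa,1/2]$. We take the $M_q$ large enough that these laws belong to $\mathcal P$. Put
\[
\delta=N^{-(r+1)/4}\exp\Bigl(-\frac{\pi^2xm}{\kappa+3}\Bigr).
\]

\begin{theorem}\label{t2}
Fix $s\ge2$. There are constants $c,C>0$, depending only on $r$, $s$, $I$, $\kappa$ and $(M_q)$, such that for all $x\in I$ and all $m,n$ satisfying Condition 2,
\[
c\,\delta-Cn^{-s}\ \le\ \sup_{\mathcal P}\bigl|\Pr(\ell\le x)-\Psi_s(x)\bigr|\ \le\ C(\delta+n^{-s}).
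\]
\end{theorem}

The constant $\kappa+3$ has a short explanation. For $k\in\mathcal L$, the variable $W=k'(\xi_1-\xi_2)$ is an integer, so $\E W^2\le\E W^4$. This gives $\rho^2\ge1/(\kappa+3)$, with equality for $Q_{p_\kappa}$. The theorem shows that laws near a lattice are no worse.

For a feasible correction, let $\hat b$ be the value of $b$ for the empirical law of the $N$ vectors $g(X_j,\theta_0)$, centered and standardized. Set $\hat b=(r+2)/2$ if their sample covariance is singular. Define $\hat b_m$ by putting $\hat b$ in \eqref{bm}.

\begin{theorem}\label{t3}
Fix $\alpha\in(0,1)$, let $F_r(x)=1-\alpha$, and put
\[
\mathrm{Err}=\sup_{\mathcal P}\bigl|\Pr\{\ell\le x(1+\hat b_m/n)\}-(1-\alpha)\bigr|.
\]
Under Condition 2, $c\,\delta-Cn^{-2}\le\mathrm{Err}\le C(\delta+n^{-2})$. Let $n\to\infty$ along any sequence satisfying Condition 2. If $r\ge7$, then $\mathrm{Err}=O(n^{-2})$. If $r\le6$, then $\mathrm{Err}=O(n^{-2})$ if and only if
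\begin{equation}\label{threshold}
m\ge\frac{\kappa+3}{\pi^2x}\Bigl(\frac{7-r}4\log N-2\log\log N\Bigr)-O(1).
\end{equation}
\end{theorem}

At the threshold, the coverage error is $O(N^{-2}\log^2N)$ uniformly over $\mathcal P$. Like a split sample interval, the GEL region depends on the partition, and this is the source of the gain. The dependence is small: under the null hypothesis, $\ell$ differs from the ordinary EL statistic by $O_p(n^{-1/2})$.

\section{Examples}\label{s5}

The numbers below are evaluations of the formulas, not simulation results.

\medskip\noindent{\bf Example 1} (Proportions and quantiles). Suppose that $g(X,\theta_0)+p$ is Bernoulli$(p)$. This covers a conversion rate and the $p$-quantile of a continuous law. Then $\rho^2=p(1-p)$, $\mathcal L=\rho\mathbb Z$ and $\Delta_k=0$. Hence
\[
\Omega(x)=\frac{\sqrt2\,e^{-x/2}}{\pi^{3/2}\rho\sqrt N}\sum_{j\ge1}\frac{e^{-\pi^2j^2\rho^2(m-1)x}}{j}\sin\bigl(2\pi j\rho\sqrt{Nx}\bigr)\cos\Bigl[2\pi j\Bigl\{Np+\frac{(1-2p)x}6\Bigr\}\Bigr].
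\]
Setting $m=1$ formally gives Esseen's sawtooth terms at the two ends of the acceptance interval. At the $95\%$ level with $p=1/2$, pairing the observations multiplies the first harmonic by about $8\times10^{-5}$. For $p=0.01$, the factor is $0.69$ at $m=2$ and $0.034$ at $m=10$. With the kurtosis of this law and $N=10^9$, the $\log N$ term in \eqref{threshold} is about $83$.

\medskip\noindent{\bf Example 2} (Counts). For a Poisson mean $\theta_0$, we have $\mathcal L=\sqrt{\theta_0}\,\mathbb Z$ and $\Delta_k=2$. The $j$th harmonic is damped by $\exp(-\pi^2j^2xm\theta_0)$. Thus the damping depends on the expected count in one group.

\medskip\noindent{\bf Example 3} (Euclidean likelihood). Wang and Xiong \cite{wx} suggest grouping Euclidean likelihood as well. For $r=1$ this gives $\ell_E=n^2\bar Z^2/\sum_i(Z_i-\bar Z)^2$. The next result shows that groups of logarithmic size do not make $\ell_E$ as smooth as $\ell$.

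\begin{proposition}\label{p1}
For Bernoulli$(p)$ data with $0<p<1$, there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $m\ge1$ and every continuous function $F$,
\[
\sup_{x\in I}|\Pr(\ell_E\le x)-F(x)|\ge\frac c{N\sqrt m}.
\]
\end{proposition}

\section{Conclusion}\label{s6}

Grouping damps the effect of discreteness exponentially in the group size. For a lattice law, the rate is set by the shortest dual vector. Over all laws with bounded moments, it is set by the kurtosis. This gives the group size \eqref{threshold}, at which GEL is within a factor $\log^2N$ of the Bartlett rate known for continuous data.

We have not treated profiled or two-sample ratios, or groups smaller than $(\log N)^{2/3}$ when $r\ge3$. We have also not tried to minimize the moment assumptions.

\begin{thebibliography}{99}
\bibitem{owen} A. B. Owen. Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika}, 75:237--249, 1988.
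\bibitem{ql} J. Qin and J. Lawless. Empirical likelihood and general estimating equations. \emph{Ann. Statist.}, 22:300--325, 1994.
\bibitem{dhr} T. DiCiccio, P. Hall and J. Romano. Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.}, 19:1053--1061, 1991.
\bibitem{esseen} C.-G. Esseen. Fourier analysis of distribution functions. \emph{Acta Math.}, 77:1--125, 1945.
\bibitem{bcd} L. D. Brown, T. T. Cai and A. DasGupta. Confidence intervals for a binomial proportion and asymptotic expansions. \emph{Ann. Statist.}, 30:160--201, 2002.
\bibitem{stevens} W. L. Stevens. Fiducial limits of the parameter of a discontinuous distribution. \emph{Biometrika}, 37:117--129, 1950.
\bibitem{thulin} M. Thulin. On split sample and randomized confidence intervals for binomial proportions. arXiv:1402.6536.
\bibitem{ch} S. X. Chen and P. Hall. Smoothed empirical likelihood confidence intervals for quantiles. \emph{Ann. Statist.}, 21:1166--1181, 1993.
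\bibitem{dh} G. Decrouez and P. Hall. Split sample methods for constructing confidence intervals for binomial and Poisson parameters. \emph{J. R. Stat. Soc. B}, 76:949--975, 2014.
\bibitem{ap} J. Angst and G. Poly. A weak Cram\'er condition and application to Edgeworth expansions. \emph{Electron. J. Probab.}, 22, 2017.
\bibitem{gz} F. G\"otze and W. R. van Zwet. An expansion for a discrete non-lattice distribution. arXiv:2103.12018.
\bibitem{zx} Y. Zhang and D. Xia. Edgeworth expansions for network moments. arXiv:2004.06615.
\bibitem{wx} Y. Wang and S. Xiong. Nonparametric inference with massive data via grouped empirical likelihood. arXiv:2512.08182.
\bibitem{kitamura} Y. Kitamura. Empirical likelihood methods with weakly dependent processes. \emph{Ann. Statist.}, 25:2084--2102, 1997.
\bibitem{mwz} X. Ma, S. Wang and W. Zhou. Statistical inference in massive datasets by empirical likelihood. \emph{Comput. Statist.}, 37, 2022.
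\bibitem{hl} S. He and H. Lam. Higher-order coverage errors of batching methods via Edgeworth expansions on $t$-statistics. arXiv:2111.06859.
\bibitem{weyl} H. Weyl. \"Uber die Gleichverteilung von Zahlen mod.\ Eins. \emph{Math. Ann.}, 77:313--352, 1916.
\bibitem{bg} V. Bentkus and F. G\"otze. Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. \emph{Probab. Theory Related Fields}, 109:367--416, 1997.
\bibitem{bgh} R. N. Bhattacharya and J. K. Ghosh. On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.}, 6:434--451, 1978.
\bibitem{cg} T. K. Chandra and J. K. Ghosh. Valid asymptotic expansions for the likelihood ratio statistic and other perturbed chi-square variables. \emph{Sankhy\=a A}, 41:22--47, 1979.
\bibitem{hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{fn} D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.}, 16:643--660, 1971.
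\end{thebibliography}

\appendix
\section{Appendix}

We state four lemmas, prove them, and then prove the results of the paper in order.

Condition 1 is assumed throughout, and $n$ is large. Constants are uniform in $m$, in the law of $\xi$, and in $x$ over a compact neighbourhood of $I$ in $(0,\infty)$. A quantity is \emph{negligible} if it is $O(n^{-q})$ for every $q$. We write $O^*(y)$ for a quantity that is $O(N^\varepsilon y)$ for every $\varepsilon>0$. By Rosenthal's inequality, each moment of $Z_1$ is bounded uniformly in $m$. Put $a=x/2$ and $B_0=n^{1/20}$.

To cover the estimated Bartlett factor, we carry a perturbation $V=N^{-2}\sum_{j=1}^N\psi(\xi_j)$. Here $\psi$ is a polynomial of degree at most four with bounded coefficients, and $\E\psi(\xi)=0$. We take $\psi=0$ unless $s=2$.

\subsection{Preliminaries and lemmas}

\paragraph{Polynomial approximation.}
Let $L$ be the Taylor polynomial of $\log(1+y)$ of degree $d=5s$. Define
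\begin{gather*}
\Theta_i(u)=L\Bigl(\frac{u'Z_i}{\sqrt n}\Bigr)+\frac1{N^2}\sum_{j\in\mathcal G_i}\psi(\xi_j),\\
\varphi(t,u)=\E e^{\ii t\Theta_1(u)},\qquad D(t,u)=n\{1-|\varphi(t,u)|^2\}.
\end{gather*}
Let $\hat\mu$ collect the sample moments of $Z_1,\dots,Z_n$ of orders $1$ to $d$, and let $\mu=\E\hat\mu$. Put $U=(\sqrt n(\hat\mu-\mu),\,n^{3/2}V)$. The first block of $U$ is $S=n^{-1/2}\sum_iZ_i$. Each coordinate of $U$ is $n^{-1/2}$ times a sum, over the groups, of centered i.i.d.\ variables with bounded moments. Hence the complement of
\[
\mathcal E=\{\|U\|\le B_0,\ \max_i\|Z_i\|\le B_0\}
\]
has negligible probability.

Write $n^{-1}\sum_iL(\lambda'Z_i)=f(\lambda;\hat\mu)$, where $f$ is a fixed polynomial. At $(0;\mu)$ its gradient in $\lambda$ is zero and its Hessian is $-I_r$. For $\nu$ near $\mu$, the function $f(\cdot;\nu)$ is therefore strongly concave on a fixed ball $\|\lambda\|\le c$. Its maximizer $\lambda_\nu$ and maximum $\Lambda(\nu)$ there are smooth in $\nu$. By Taylor's formula, $f(\lambda;\nu)=\Lambda(\nu)-\|\Phi(\lambda;\nu)\|^2/2$, where
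\[
\Phi(\lambda;\nu)=\Bigl\{-2\int_0^1(1-h)\,\partial_\lambda^2f(\lambda_\nu+h(\lambda-\lambda_\nu);\nu)\,dh\Bigr\}^{1/2}(\lambda-\lambda_\nu).
\]
The map $\Phi$ is smooth and $\partial_\lambda\Phi(0;\mu)=I_r$. All neighbourhoods and bounds are uniform, because $\mu$ stays in a compact set.

Set $T=n\Lambda(\hat\mu)+V$ on $\mathcal E$, and $T=0$ otherwise. Put $z(u)=\sqrt n\,\Phi(u/\sqrt n;\hat\mu)$. On $\mathcal E$, for $c$ small, $z$ is a diffeomorphism of $\{\|u\|<c\sqrt n\}$ onto its image. The derivatives of each positive order of $z$ and its inverse are bounded. Moreover,
\begin{equation}\label{morse}
\sum_i\Theta_i(u)=T-\frac{\|z(u)\|^2}2,\qquad T=\frac{\|S\|^2}2+O\Bigl(\frac{B_0^3}{\sqrt n}\Bigr),\qquad z(u)=u-S+o(1),
\end{equation}
the last uniformly for $\|u\|\le2B_0$.

On $\mathcal E$ and the ball $\|\lambda\|\le8B_0/\sqrt n$, the concave functions $\sum_i\log(1+\lambda'Z_i)$ and $nf(\lambda;\hat\mu)$ differ by $O(n^{1-2(d+1)/5})$. Both vanish at zero. Both are negative on the boundary, since $nf(\lambda;\hat\mu)\le\sqrt n\|\lambda\|B_0-n\|\lambda\|^2/4$. Thus both maxima lie in the ball, and
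\begin{equation}\label{approx}
|\ell/2+V-T|\le n^{-s}\qquad\text{on }\mathcal E.
\end{equation}

\paragraph{Smoothing.}
Let $K$ be an even real Schwartz function whose Fourier transform $\hat K$ is nonnegative, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. There are functions $G_-\le1_{[0,\infty)}\le G_+$, with limits $0$ and $1$ at $-\infty$ and $\infty$, whose derivatives are Schwartz functions with Fourier support in $[-2,2]$. To obtain them, put $G_0(y)=\int_{-\infty}^yK$ and $K_1(y)=CK(y/C)^2$, with $C\ge2$ so large that $K_1\ge1$ on $[0,1]$. Then take
\[
G_\pm(y)=G_0(y)\pm\sum_{j\in\mathbb Z}K_1(y-j)\sup_{[j,j+1]}|G_0-1_{[0,\infty)}|.
\]

For $\sqrt n\le B\le n^s$, let $H(y)=G_\pm(B(a-y))$. The two values of $\E H(T)$ enclose $\Pr(T\le a)$. Write $H=H_0+H_1$, where $H_0$ is the convolution of $H$ with $B_0K(B_0\,\cdot)$. Fourier inversion gives
\[
H_1(y)=\frac1{2\pi}\int e^{\ii t(y-a)}\frac{\ii\,w(t)}t\,dt,\qquad w(t)=\{1-\hat K(t/B_0)\}\int e^{\ii ty/B}G_\pm'(y)\,dy.
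\]
The function $w$ is supported in $B_0\le|t|\le2B$ and satisfies $|w^{(j)}(t)|\le C_j|t|^{-j}$. For $|t|\ge2B_0$ we have $w(t)=1+O(|t|/B)$.

\begin{lemma}\label{l1}
For every $m\ge1$, $\E H_0(T)=\Psi_s(x)+O(B^{-1})$.
\end{lemma}

Fix $\eta>0$ with $\eta\le\sqrt x/4$ for all $x$ considered. Let $\chi:\R^r\to[0,1]$ be smooth and radial. Require $\chi(u)=1$ if $|\|u\|-\sqrt x|\le\eta$, and $\chi(u)=0$ if $|\|u\|-\sqrt x|\ge2\eta$. Using the principal power, put
\[
w^\sharp(t)=\frac{\ii\,w(t)}{2\pi t}\Bigl(\frac{\ii t}{2\pi}\Bigr)^{r/2}.
\]

\begin{lemma}\label{l2}
There is an integer $q=q(r,s)$ such that
\begin{equation}\label{integral}
\E H_1(T)=\iint\chi(u)e^{-\ii ta}w^\sharp(t)\{\varphi(t,u)^n+R(t,u)\}\,du\,dt+O(n^{-s}),
\end{equation}
where $R(-t,u)=\overline{R(t,u)}$ and $|R|\le Cn^{-1/2}(1+D)^{q/2}|\varphi|^{n-q}$. In particular, $|\varphi^n+R|\le Ce^{-D/3}$.
\end{lemma}

\begin{lemma}\label{l3}
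There are $c_0,c>0$ with the following property. If $\sqrt x/2\le\|u\|\le3\sqrt x/2$, $1\le j\le\min(d,m)$ and $|t|\le c_0N^{j/2}$, then
\[
D(t,u)\ge c\min(n,\ t^2n^{1-j}).
\]
\end{lemma}

\paragraph{Approximate dual vectors.}
Put
\[
\sigma(v)=\{1-|\gamma(v)|^2\}^{1/2}=\bigl\{\tfrac12\E|e^{\ii v'(\xi_1-\xi_2)}-1|^2\bigr\}^{1/2}.
\]
This function is even and subadditive. The fourth moment bound gives $\sigma(v)\ge\|v\|/2$ for $\|v\|\le c_1$. Two points of $\{\sigma\le N^{-1/2}\log^2N\}$ are therefore either within $4N^{-1/2}\log^2N$ of each other or more than $c_1$ apart. So this set splits into compact clusters.

In each cluster other than that of the origin, choose a minimizer $2\pi k$ of $\sigma$. Let $\K$ be the set of these $k$. The points of $\K\cup\{0\}$ are uniformly separated, and each $2\pi k$ is a local maximizer of $|\gamma|$. For $k\in\K$, use the notation \eqref{defs} and put
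\[
\varrho_j=\frac{e^{2\pi\ii k'\xi_j}}{\gamma(2\pi k)}-1,\qquad \zeta=\sqrt N\operatorname{Im}\varrho_1,\qquad \upsilon_k=\E\{\zeta(\omega_k'\xi)^2\}.
\]
Then $\E\varrho_1=0$ and $\E|\varrho_1|^2=|\gamma(2\pi k)|^{-2}-1=O^*(N^{-1})$. It follows that $|\gamma(2\pi k)|^N\le2\exp(-\E\zeta^2/2)$. The gradient of $\log|\gamma|$ vanishes at $2\pi k$, which means that $\E(\zeta\xi)=0$. Hence $\upsilon_k^2\le\Delta_k\E\zeta^2$. Define
\[
A_k(y)=\gamma(2\pi k)^N\exp\bigl\{\pi\|k\|\upsilon_ky-(\tfrac12+\tau_k+\ii\vartheta_k)y^2\bigr\}.
\]
Since $\pi\|k\|\upsilon_ky\le\E\zeta^2/2+\pi^2\|k\|^2\Delta_ky^2/2$, we obtain
\begin{equation}\label{Abound}
|A_k(y)|\le2\exp\{-\pi^2\|k\|^2(m-1)y^2\}.
\end{equation}
Finally, set
\[
\Omega_\K(x)=\sqrt{\frac2\pi}\,x^{(r-1)/4}\operatorname{Re}\sum_{k\in\K}t_k^{-(r+1)/2}A_k(\sqrt x)\,e^{-\ii t_k\sqrt x+\ii\pi(r+1)/4}.
\]

\begin{lemma}\label{l4}
Assume Condition 2, and let $C_*$ be a sufficiently large constant.

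(a) If $m>C_*\log N$, then $\Pr(\ell+2V\le x)=\Psi_s(x)+O(n^{-s})$.

(b) Fix $\rho,\varepsilon>0$. If $m\le C_*\log N$ and $\|k\|^2\ge\rho^2-N^{-1/4}$ for all $k\in\K$, then
\begin{gather}
\Pr(\ell+2V\le x)=\Psi_s(x)+\Omega_\K(x)+O\bigl(n^{-s}+N^{-(r+2)/4+\varepsilon}e^{-\pi^2\rho^2xm}\bigr),\label{master}\\
|\Omega_\K(x)|+N^{-1/2}|\Omega_\K'(x)|\le CN^{-(r+1)/4}e^{-\pi^2\rho^2xm}.\label{size}
\end{gather}
\end{lemma}

\subsection{Proof of Lemma 1}
\begin{proof}
On $\mathcal E$, Taylor's formula gives, to any order,
\[
T=\|S\|^2/2+n^{-1/2}\Pi_1(U)+n^{-1}\Pi_2(U)+\cdots.
\]
Here $\Pi_j$ is a polynomial of degree at most $j+2$ with the parity of $j$. Its coefficients are polynomials in $\mu$, because the Hessian of $f$ at $(0;\mu)$ is $-I_r$. The perturbation $V$ enters only $\Pi_3$.

We have $|H_0^{(l)}|\le C_lB_0^l$ and $B_0^4/\sqrt n=n^{-3/10}$. Expanding $H_0$ about $\|S\|^2/2$ therefore writes $\E H_0(T)$, up to $O(n^{-s})$, as a finite sum of terms
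\[
n^{-j/2}\E\{h_l(S)\Pi(U)\},\qquad h_l(z)=H_0^{(l)}(\|z\|^2/2),
\]
where $\Pi$ is a polynomial with the parity of $j$.

The derivatives of $h_l$ of order $q$ have $L^1$ norm $O(B_0^{l+q})$. Thus the Fourier transform of $h_l$ has negligible $L^1$ norm outside $\|v\|\le n^{1/8}$. Inside this ball, differentiate the cumulant expansion of the characteristic function of $U$. This gives
\[
\E\{\Pi(U)e^{\ii v'S}\}=e^{-\|v\|^2/2}\sum_{j'\ge0}n^{-j'/2}\widetilde\Pi_{j'}(\ii v),
\]
where finitely many terms give any prescribed power of $1/n$ as the error. The polynomial $\widetilde\Pi_{j'}$ has the parity of $j+j'$. This step uses only moment bounds and $\|v\|^3/\sqrt n\le n^{-1/8}$.

By Fourier inversion, $\E H_0(T)$ is, up to $O(n^{-s})$, a finite sum of terms
\[
n^{-j/2}\int H_0^{(l)}(\|z\|^2/2)\,\Pi(z)e^{-\|z\|^2/2}dz.
\]
In each term, $\Pi$ has the parity of $j$, and its coefficients are polynomials in the moments of one group. The terms with odd $j$ vanish. For the others, put $Q(y)=\int_{\|z\|^2\le2y}\Pi(z)e^{-\|z\|^2/2}dz$, which is bounded and is smooth on $(0,\infty)$. The integral equals $(-1)^lQ^{(l)}(a)+O(B^{-1})$. Indeed, convolution with $B_0K(B_0\,\cdot)$ changes $Q^{(l)}$ negligibly near $a$, since all moments of $K$ of positive order vanish. Convolution with $BG_\pm'(B\,\cdot)$ changes it by $O(B^{-1})$.

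We have shown that $\E H_0(T)=\sum_{j<s}n^{-j}\widetilde P_j(x)+O(B^{-1})$. The $\widetilde P_j(x)$ are fixed polynomials in the moments, and $\widetilde P_0,\widetilde P_1$ do not involve $\psi$. To identify them, take $\psi=0$, $m=1$, $B=n^s$ and a law with a density. Then \eqref{classical} and \eqref{approx} give $\E H_0(T)=\Psi_s(x)+O(n^{-s})$, so $\widetilde P_j=P_j$ at the moments of that law. Such moment vectors are dense among those of all standardized laws, as one sees by adding a small normal vector and standardizing. The identity therefore holds in general.
\end{proof}

\subsection{Proof of Lemma 2}
\begin{proof}
Let $H^\sharp(y)=\int e^{\ii t(y-a)}w^\sharp(t)\,dt$. This is a Schwartz function bounded by $CB^{r/2}$. Since $\int e^{-(h+\ii t)\|z\|^2/2}dz=\{2\pi/(h+\ii t)\}^{r/2}$ for $h>0$, letting $h\downarrow0$ gives
\begin{equation}\label{abel}
H_1(T)=\int_{\R^r}H^\sharp(T-\|z\|^2/2)\,dz.
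\end{equation}
Integration by parts in $t$, over $|t|\ge B_0$, yields two facts. First, $H^\sharp(y)$ is negligible when $|y-a|$ is bounded away from zero. Second, for each $j>r/2$, the $j$th Schwartz antiderivative of $H^\sharp$ is bounded by $C_jB_0^{r/2-j}(1+|y-a|)^{-r-2}$.

Work on $\mathcal E$. Define $\tilde\chi$ by $\tilde\chi(z(u))=\chi(u)$, extended by zero. Its derivatives of each order are bounded. Let $\chi_0$ be a smooth cutoff, equal to one for $\|z\|\le\eta/4$ and to zero for $\|z\|\ge\eta/2$. Insert
\[
1=\tilde\chi+(1-\tilde\chi)\chi_0+(1-\tilde\chi)(1-\chi_0)
\]
in \eqref{abel}.

If the second summand is nonzero at some $z$, then \eqref{morse} gives $|\|S\|-\sqrt x|\ge\eta/2-o(1)$. Hence $|T-a|\ge\eta\sqrt x/4-o(1)$, while $\|z\|^2/2\le\eta\sqrt x/32$. By the first fact, this part is negligible.

In polar coordinates, the third part is $\int H^\sharp(T-y)h(y)\,dy$. Here $h$ is smooth on $\R$, vanishes for $y\le\eta^2/32$, and satisfies $|h^{(j)}(y)|\le C_j(1+|y|)^{r/2}$. Integrate by parts $j$ times. By the second fact and $|T|\le CB_0^2$, this part is $O(B_0^{3r/2-j})$ for every large $j$. It is also negligible.

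By \eqref{morse}, the first part equals
\[
\int\chi(u)\,\det\partial_\lambda\Phi(u/\sqrt n;\hat\mu)\,H^\sharp\Bigl(\sum_i\Theta_i(u)\Bigr)du.
\]
Expand the determinant about $(0;\mu)$ as $1+n^{-1/2}\Pi(u,U)+O\{(B_0/\sqrt n)^{q+1}\}$. Here $\Pi$ is a real polynomial of degree at most $q$ with bounded coefficients. Choose $q$ so that the remainder contributes $O(n^{-s})$. Take expectations, and remove the restriction to $\mathcal E$ by the Cauchy--Schwarz inequality. This proves \eqref{integral} with
\[
R=n^{-1/2}\E\bigl\{\Pi(u,U)e^{\ii t\sum_i\Theta_i(u)}\bigr\}.
\]

To bound $R$, expand a product of at most $q$ coordinates of $U$, and sort its factors into blocks with a common group index. After summation over that index, a block of size $l\ge2$ contributes at most $Cn^{1-l/2}\le C$. A block with one centered factor $h$ contributes at most
\[
\sqrt n\,|\E\{h(e^{\ii t\Theta_1}-\varphi)\}|\le C\sqrt D.
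\]
The remaining groups contribute at most $|\varphi|^{n-q}$. This gives the bound on $R$. The last assertion follows from $|\varphi|^{n-q}\le Ce^{-D/2}$.
\end{proof}

\subsection{Proof of Lemma 3}
\begin{proof}
Let $m_0\le m/j$ be the largest positive integer with $|t|(m_0/N)^{j/2}\le c_0$. By maximality,
\begin{equation}\label{m0}
|t|(m_0/N)^{j/2}\ge c\min(1,|t|n^{-j/2}).
\end{equation}
Choose $j$ disjoint subsets of $\mathcal G_1$ of size $m_0$, and take an independent copy of the observations in each. For $J\subset\{1,\dots,j\}$, let $\Theta^J$ be $\Theta_1(u)$ with the subsets indexed by $J$ replaced by their copies. Put $Y=\sum_J(-1)^{|J|}\Theta^J$.

Each $\Theta^J$ has the law of $\Theta_1(u)$, so $\E|e^{\ii t\Theta^J}-e^{\ii\arg\varphi}|^2=2(1-|\varphi|)$. The signs in $Y$ sum to zero. Therefore $|e^{\ii tY}-1|\le\sum_J|e^{\ii t\Theta^J}-e^{\ii\arg\varphi}|$, and
\begin{equation}\label{weyl}
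\E|e^{\ii tY}-1|^2\le2\cdot4^j(1-|\varphi|^2).
\end{equation}

Let $W_l$ be the change in $u'Z_1/\sqrt n$ when the $l$th subset is replaced. Up to sign, the contribution of $L$ to $Y$ is $W_1\cdots W_j$ times an average of $L^{(j)}$ over the convex hull of the $2^j$ arguments. The contribution of $\psi$ vanishes for $j\ge2$, and has $L^2$ norm $O(\sqrt{m_0}/N^2)$ for $j=1$.

The $W_l$ are independent. By the Paley--Zygmund and Chebyshev inequalities, the following hold together with probability at least $c$:
\begin{itemize}
\item every $|W_l|\sqrt{N/m_0}$ lies between two positive constants;
\item all $2^j$ arguments are $O(n^{-1/2})$;
\item the contribution of $\psi$ is $O(\sqrt{m_0}/N^2)$.
\end{itemize}
Since $|L^{(j)}(0)|=(j-1)!$, on this event $c(m_0/N)^{j/2}\le|Y|\le C_1(m_0/N)^{j/2}$. The constant $C_1$ does not depend on $c_0$. Take $c_0=\pi/C_1$. Then $|e^{\ii tY}-1|\ge2|tY|/\pi$ on the event, and the lemma follows from \eqref{m0} and \eqref{weyl}.
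\end{proof}

\subsection{Proof of Lemma 4}
\begin{proof}
Take $B=n^s$ if $m\ge(\log N)^{2/3}$. Otherwise $r\le2$, and we take $B=c_0N/2$. In the latter case, the error $B^{-1}$ of Lemma \ref{l1} is absorbed by the last term of \eqref{master}.

On the support of the integrand in \eqref{integral}, Lemma \ref{l3} gives
\begin{equation}\label{three}
D\ge\begin{cases}
c\min(n,t^2),&|t|\le c_0\sqrt N,\\
c\min(n,t^2/n),&|t|\le c_0N,\\
c\min(n,m^2),&|t|>c_0N.
\end{cases}
\end{equation}
The third case occurs only when $m\ge(\log N)^{2/3}$. To obtain it, use the least $j$ with $|t|\le c_0N^{j/2}$. Then $3\le j\le2s+1\le\min(d,m)$ and $t^2n^{1-j}\ge c_0^2m^{j-1}$.

In all cases $D\ge c\min(B_0^2,m)$. If $m>C_*\log N$ with $C_*$ large, Lemma \ref{l2} gives $\E H_1(T)=O(n^{-s})$. Lemma \ref{l1} and \eqref{approx} now prove (a).

Assume the hypotheses of (b). The bound \eqref{size} follows from \eqref{Abound}, the separation of $\K$, and $|A_k'|\le O^*(\|k\|^2)|A_k|$. We prove \eqref{master} in three steps.

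\medskip\noindent\emph{Step 1: localization.}
If $|t|\ge\sqrt n\log N$, then $D\ge c(\log N)^{4/3}$ by \eqref{three}. This part of \eqref{integral} is negligible.

For smaller $|t|$, note that $\sqrt{D/n}$ is the standard deviation of $e^{\ii t\Theta_1}$. Also, $t\Theta_1-tu'Z_1/\sqrt n$ has $L^2$ norm $O(|t|/n)$. Hence
\begin{align*}
\sqrt D&\ge\bigl[n\{1-|\gamma(tu/\sqrt N)|^{2m}\}\bigr]^{1/2}-C\log N\\
&\ge c\min\{\sqrt n,\ \sqrt N\sigma(tu/\sqrt N)\}-C\log N.
\end{align*}
The integrand is thus negligible unless $tu/\sqrt N$ lies in a cluster. The cluster of the origin is excluded by $|t|\ge B_0$.

Negative $t$ gives the complex conjugate, so take $t>0$. Up to a negligible error, we may integrate over the disjoint regions
\begin{equation}\label{region}
t=\frac{t_k}y,\qquad u=y\omega_k+\frac vt,\qquad|y-\sqrt x|\le3\eta,\qquad\|v\|\le4\log^2N,
\end{equation}
where $k\in\K$ and $\|k\|\le C\log N$. There are $O^*(1)$ such regions.

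\medskip\noindent\emph{Step 2: the integrand in one region.}
In \eqref{region} we have $tu=2\pi\sqrt Nk+v$. Therefore $t\Theta_1=2\pi k'\sum_{j\in\mathcal G_1}\xi_j+\Xi$, where
\[
\Xi=\frac{v'Z_1}{\sqrt n}-\frac{t(u'Z_1)^2}{2n}+\frac{t(u'Z_1)^3}{3n^{3/2}}+O^*(N^{-3/2})=O^*(N^{-1/2})
\]
in every $L^q$. Label the first group $1,\dots,m$. Then
\[
\varphi=\gamma(2\pi k)^m\,\E\Bigl\{e^{\ii\Xi}\prod_{j=1}^m(1+\varrho_j)\Bigr\}.
\]
The product equals $1+\sum_j\varrho_j$ plus a centered variable with $L^2$ norm $O^*(N^{-1})$. Expanding the exponential and taking logarithms gives
\begin{equation}\label{logphi}
\varphi^n=\gamma(2\pi k)^N\exp\Bigl\{\ii n\E\Xi-\frac n2\var\Xi+\ii N\E(\varrho_1\Xi)+O^*(N^{-1/2})\Bigr\}.
\end{equation}

Put $h(\xi)=v'\xi-\pi\|k\|y(\omega_k'\xi)^2$. In $L^2$,
\[
\Xi=\frac1{\sqrt N}\sum_{j=1}^mh(\xi_j)-\frac{\pi\|k\|y}{\sqrt N}\sum_{j\ne l}(\omega_k'\xi_j)(\omega_k'\xi_l)+O^*(N^{-1}).
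\]
The double sum has variance $2m(m-1)$ and is uncorrelated with every square integrable function of one observation. Next, $2\operatorname{Re}\varrho_1=\E|\varrho_1|^2-|\varrho_1|^2$ is bounded and has $L^1$ norm $O^*(N^{-1})$. By H\"older's inequality and Condition 1, $\E\{h(\xi)\operatorname{Re}\varrho_1\}=O^*(N^{-1})$. The three terms in \eqref{logphi} are therefore, with errors $O^*(N^{-1/2})$,
\begin{align*}
n\E\Xi&=-\frac{t\|u\|^2}2+\frac{t\,\E(u'\xi)^3}{3\sqrt N}=-\frac{t_ky}2-y\omega_k'v+2\vartheta_ky^2,\\
n\var\Xi&=\var h(\xi)+2\pi^2\|k\|^2y^2(m-1)=\bigl\|v-\pi\|k\|y\beta_k\bigr\|^2+2\tau_ky^2,\\
\ii N\E(\varrho_1\Xi)&=-\E\{\zeta h(\xi)\}=\pi\|k\|\upsilon_ky.
\end{align*}
In particular $D=O^*(1)$, so $R=O^*(N^{-1/2})|\varphi|^n$. Also $w(t)=1+O^*(N^{-1/2})$ and $\chi(u)=\chi(y\omega_k)+O^*(N^{-1/2})$.

\medskip\noindent\emph{Step 3: integration.}
We have $du\,dt=t^{1-r}y^{-1}dv\,dy$. The centre $\pi\|k\|y\beta_k$ is $O(\log N)$, so the integral in $v$ extends to $\R^r$ with negligible error. It equals
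\[
\int\exp\Bigl\{-\tfrac12\bigl\|v-\pi\|k\|y\beta_k\bigr\|^2-\ii y\omega_k'v\Bigr\}dv=(2\pi)^{r/2}e^{-y^2/2-3\ii\vartheta_ky^2}.
\]
The region \eqref{region} thus contributes
\begin{equation}\label{oneD}
\frac{\ii^{1+r/2}}{2\pi}\,t_k^{-r/2}\int y^{r/2-1}\chi(y\omega_k)A_k(y)\,e^{-\ii t_k(y+x/y)/2}\,dy
\end{equation}
to \eqref{integral}. Apart from negligible terms, the error is at most
\begin{equation}\label{err}
O^*(N^{-(r+2)/4})\sup_{|y-\sqrt x|\le3\eta}|A_k(y)|.
\end{equation}

The phase $(y+x/y)/2$ has the single critical point $\sqrt x$, with second derivative $x^{-1/2}$. For a smooth amplitude $A$ supported in $[\sqrt x/2,3\sqrt x/2]$, stationary phase \cite[Theorem 7.7.5]{hor} gives
\[
\int A(y)e^{-\ii t_k(y+x/y)/2}dy=\Bigl(\frac{2\pi\sqrt x}{t_k}\Bigr)^{1/2}A(\sqrt x)e^{-\ii t_k\sqrt x-\ii\pi/4}+O(t_k^{-1}\|A\|_{C^2}).
\]
Apply this to \eqref{oneD}. The error is again bounded by \eqref{err}, and twice the real part of the main term is the $k$th summand of $\Omega_\K(x)$. The summands with $\|k\|>C\log N$ have a negligible sum, by \eqref{Abound}.

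By \eqref{Abound} and $m\le C_*\log N$, the supremum in \eqref{err} is at most $CN^{\varepsilon/2}e^{-\pi^2\rho^2xm}$ if $\eta$ is small enough. Together with Lemma \ref{l1}, this shows that both values of $\E H(T)$ equal the right side of \eqref{master}. So does $\Pr(T\le a)$. Finally, $\Psi_s$ and $\Omega_\K$ have bounded derivatives, so \eqref{approx} gives \eqref{master}.
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
Under Condition 3, for large $N$ each cluster lies within $c_1/2$ of a point of $2\pi\mathcal L$. It then contains that point, which is its only zero of $\sigma$. Hence $\K=\mathcal L\setminus\{0\}$. For these $k$ we have $\varrho_1=0$, $\upsilon_k=0$ and $\gamma(2\pi k)=e^{2\pi\ii k'\xi_0}$. Thus $\Omega_\K=\Omega$, and Lemma \ref{l4}(b) covers $m\le C_*\log N$. For larger $m$, we have $\Omega=O(n^{-s})$ if $C_*$ is large, and Lemma \ref{l4}(a) applies.
\end{proof}

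\subsection{Proof of Theorem 2}
\begin{proof}
Bounded $n$ is covered by enlarging $C$. If $m>C_*\log N$ with $C_*$ large, then $\delta\le n^{-s}$ and Lemma \ref{l4}(a) suffices. Assume that $m\le C_*\log N$.

Take a law in $\mathcal P$ and $k\in\K$, and let $W=k'(\xi_1-\xi_2)$. Then $\E\operatorname{dist}(W,\mathbb Z)^2\le C\sigma(2\pi k)^2=O^*(N^{-1})$. Since $y^2-y^4\le2\operatorname{dist}(y,\mathbb Z)$ for all real $y$,
\[
2\|k\|^2-2(\kappa+3)\|k\|^4\le\E W^2-\E W^4\le O^*(N^{-1/2}).
\]
Also $\|k\|\ge c_1/(2\pi)$. Hence Lemma \ref{l4}(b) applies throughout $\mathcal P$ with $\rho^2=1/(\kappa+3)$. Taking $\varepsilon=1/8$, we obtain
\begin{equation}\label{uniform}
\Pr(\ell+2V\le x)=\Psi_s(x)+\Omega_\K(x)+O(n^{-s}+N^{-1/8}\delta),\qquad|\Omega_\K(x)|\le C\delta.
\end{equation}
With $V=0$, this proves the upper bound.

For the lower bound it is enough to show that
\begin{equation}\label{lower}
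\sup_{\mathcal P}|\Omega_\K(x)|\ge c\,\delta.
\end{equation}
Consider $Q_p$, and put $\rho_p=\sqrt{p(1-p)}$. Condition 3 holds uniformly in $p\in[p_\kappa,1/2]$. For large $N$, the set $\K$ thus consists of the nonzero integer multiples of $(\rho_p,0,\dots,0)'$, and $\Delta_k=0$. Pairing $k$ with $-k$ gives
\[
\Omega_\K(x)=\sum_{j\ge1}a_j(p)\cos\Bigl[2\pi j\Bigl\{Np+\frac{(1-2p)x}6\Bigr\}\Bigr],
\]
where
\[
a_j(p)=2\sqrt{\frac2\pi}\,x^{\frac{r-1}4}e^{-\frac x2}\,\frac{e^{-\pi^2j^2\rho_p^2(m-1)x}}{(2\pi j\rho_p\sqrt N)^{(r+1)/2}}\cos\Bigl(2\pi j\rho_p\sqrt{Nx}-\frac{\pi(r+1)}4\Bigr).
\]
The derivative of $\rho_p$ is positive at $p_\kappa$. We can therefore choose $p_1\in[p_\kappa,p_\kappa+CN^{-1/2}]$ so that the cosine in $a_1(p_1)$ equals one. Then $a_1(p_1)\ge c\,\delta$.

Now let $p=p_1+h/N$ with $0\le h\le1$. Up to $O^*(N^{-1/2})\delta$, the value of $\Omega_\K(x)$ is
\[
\sum_{j\ge1}a_j(p_1)\cos\Bigl[2\pi j\Bigl\{h+Np_1+\frac{(1-2p_1)x}6\Bigr\}\Bigr].
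\]
The first Fourier coefficient of this function of $h$ has modulus $a_1(p_1)/2$. The supremum of its absolute value is at least as large, which proves \eqref{lower}.
\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
By affine invariance, $\hat b$ is a function of the sample moments of $\xi_1,\dots,\xi_N$ up to order four. This function is smooth near the true moments. By the Fuk--Nagaev inequality \cite{fn} and Condition 1, the sample moments are within $C\sqrt{\log N/N}$ of their means, outside an event of probability $O(N^{-2})$. Off that event,
\[
\hat b-b=\frac1N\sum_{j=1}^N\psi_0(\xi_j)+O\Bigl(\frac{\log N}N\Bigr),
\]
where $\psi_0$ is a centered polynomial of degree at most four with bounded coefficients.

Take $s=2$, $\psi=-x\psi_0/2$ and $x_n=x(1+b_m/n)$. Note that $(\hat b_m-b_m)/n=(\hat b-b)/N$. Up to $O(N^{-2})$, the coverage probability therefore lies between the two numbers
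\[
\Pr(\ell+2V\le x_n\pm CN^{-2}\log N).
\]
By Taylor's formula, $\Psi_2(x_n)=1-\alpha+O(n^{-2})$. The quantity $N^{-2}\log N$ is $O(n^{-2})$ if $m\ge(\log N)^{2/3}$. Otherwise $r\le2$ and it is $o(\delta)$.

If $m>C_*\log N$, Lemma \ref{l4}(a) gives $\mathrm{Err}=O(n^{-2})$, and $\delta\le n^{-2}$. If $m\le C_*\log N$, then by \eqref{size} a shift of $O(1/n)$ in $x$ changes $\Omega_\K$ by $o(\delta)$. By \eqref{uniform}, the coverage probability is then
\[
1-\alpha+\Omega_\K(x)+O(n^{-2})+o(\delta),
\]
uniformly over $\mathcal P$. The two bounds on $\mathrm{Err}$ follow from \eqref{uniform} and \eqref{lower}.

Consequently $\mathrm{Err}=O(n^{-2})$ if and only if $n^2\delta$ is bounded, that is,
\[
\frac{\pi^2x}{\kappa+3}\,m+2\log m\ge\frac{7-r}4\log N-O(1).
\]
This always holds for $r\ge7$. For $r\le6$, the left side is increasing in $m$, with slope bounded above and below by positive constants. At the value of $m$ displayed in \eqref{threshold}, it equals $\frac{7-r}4\log N+O(1)$. This proves the equivalence.
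\end{proof}

\subsection{Proof of Proposition 1}
\begin{proof}
Let $Y_i$ be the number of successes in group $i$. Then $\ell_E$ is a function of the integer pair $(\sum_iY_i,\sum_iY_i^2)$. By the Lyapunov central limit theorem and Chebyshev's inequality, $\ell_E$ converges in law to $\chi^2_1$ uniformly in $m$. For large $n$, it therefore lies in the interior of $I$ with probability at least $2c_2$, for some $c_2>0$.

By Chebyshev's inequality, with probability at least $1-c_2$,
\[
\Bigl|\sum_iY_i-Np\Bigr|\le C\sqrt N,\qquad\Bigl|\sum_i(Y_i-mp)^2-Np(1-p)\Bigr|\le Cm\sqrt n.
\]
These inequalities leave $O(\sqrt N\,m\sqrt n)=O(N\sqrt m)$ values of the pair. Hence $\ell_E$ has an atom of mass at least $c/(N\sqrt m)$ in the interior of $I$. The uniform distance from its distribution function to a continuous function is at least half of this mass.
\end{proof}

\end{document}
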